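# Distributed Tomography: A New Phase between Sparse and Dense Samples per Terminal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Guo and Huang found a single formula for the minimax rate of estimating a function from $m$ terminals, each holding $n$ samples and sending $l$ bits. In all their models a sample depends on the function at one point. We determine how far the formula extends when a sample depends on the integral of the function over a random $k$-plane in $\mathbb R^d$. We obtain the minimax rate for all $d,k,m,n,l$, up to logarithmic factors. The formula survives exactly when $k=0$ or $k=d-1$. In every other case, starting with X-ray tomography in $\mathbb R^3$, it fails by a polynomial factor. A new phase appears, in which the information in a message grows like $2^{l/b}$ with $b=\max\{k+1,d-k\}$. Inside this phase our bounds match up to constants. The lower bound uses the Drury–Christ inequality, and the optimal protocol uses random anisotropic tilings of the space of planes.

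## I. Introduction

When data are spread over many terminals, the accuracy of a nonparametric estimate is limited by the number of bits each terminal may send. Yuan, Guo and Huang [1] determined this limit for any number of samples per terminal. Their rate has five phases and is the same for density estimation and four regression models. With sparse samples, the risk decays first exponentially in the budget $l$ and then polynomially. With dense samples, it decays only polynomially.

This work asks how universal that picture is. The assumptions of [1] allow many noise laws, but they require each sample to be local. Tomography is the standard setting in which locality fails. We keep the five sampling models of [1] and replace the value $f(T)$ by the integral of $f$ over a random $k$-dimensional plane $T$. The case $k=0$ is direct observation, $k=1$ is the X-ray transform, and $k=d-1$ is the Radon transform.

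### A. Our Contributions

We characterize the minimax rate in every regime. Three conclusions follow.

1. After the usual adjustment of exponents for dimension and ill-posedness, the lower bound of [1] holds for every $k$. The upper bound holds only for $k\in\{0,d-1\}$. These are the cases in which the space of planes has the same dimension as the domain of $f$.
2. For $1\le k\le d-2$ there is a sixth phase, governed by $2^{l/b}$. We prove a stronger lower bound there and construct a protocol that attains it. For $n=1$ we obtain the rate up to constants for every budget.
3. The order of the phases can change. For moderately sparse samples, the risk decays first polynomially in $l$, then exponentially, and then polynomially again.

For the lower bound, we control the Fisher information of a message by an $L^2\to L^q$ norm of the forward operator, and then use the critical exponent $q=2b$. For the upper bound, we keep the two-layer architecture of [1] but replace its wavelet bins by random tilings whose shape depends on the budget.

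### B. Comparisons with Related Works

Communication-constrained function estimation has been studied with one sample per terminal [3], [4], with dense samples [6], [7], and in Gaussian white noise [8], [9]. Discrete distributions with several samples per terminal are treated in [2], [5]. The closest work is [1]. All of these concern direct observations. Minimax theory for centralized tomography goes back to [10], [11]. We know of no earlier minimax rate for tomography under a bit constraint.

Our lower bound follows the Fisher information method of Barnes, Han and Özgür [3]. They obtain growth of order $2^l$ from a variance bound on the score, and polynomial growth from exponential tails. For $n=1$, part 1 of Lemma 4 below is their argument with Hölder's inequality. The extension to all $n$, the identification of the relevant exponent, and the matching protocol are the additions made here.

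The analytic input is the $k$-plane inequality of Drury [12] and Christ [13]. We claim no novelty for the norm estimates deduced from it. For lines in $\mathbb R^3$ they are related to John's equation [14] and Strichartz's estimates [15]. Our tilings use the approximate low rank of oscillatory kernels on dual boxes, as in butterfly algorithms [16]. The signed hashing in the inner layer is that of [17].

### C. Problem Formulation

Fix integers $0\le k<d$ and reals $r>d/2$ and $L>0$. Put $c=d-k$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. The unknown $f$ belongs to a class $\mathcal F$ of functions supported in $\mathbb B$ with $\|f\|_{H^r(\mathbb R^d)}\le L$.

Write a $k$-plane as $T=y+F^\perp$, where $F$ is a $c$-dimensional subspace and $y\in F$. Let $dT=dy\,dF$, where $dF$ is the rotation-invariant probability measure. Let $\mu$ be the restriction of $dT$ to $|y|\le1$, divided by the volume $v_c$ of the unit $c$-ball. The $k$-plane transform is
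$$\mathcal Af(T)=\int_T f .$$

Each of $m$ terminals holds $n$ i.i.d. samples $X=(T,Y)\sim p_f$, independent across terminals. Terminal $i$ sends an $l$-bit message $B_i$, which may depend on its samples, on $B_1,\dots,B_{i-1}$, and on private and common randomness. A decoder then outputs $\hat f$. Define
$$R=\inf_{\text{protocols}}\ \sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2 .$$

We assume $l\ge4$, as in [1], and $N=mn\ge2$. The symbol $\log$ denotes the base-2 logarithm. Constants in $\preceq,\succeq,\asymp$ do not depend on $m,n,l$ or on the resolution $\lambda$ used below.

## II. Main Results

Set
$$a=2r+k+d,\qquad b=\max\{k+1,d-k\},\qquad b'=\min\{k+1,d-k\}.$$
Then $b+b'=d+1$, and the space of planes has dimension $bb'=d+k(d-k-1)$. Define six resolutions:
$$\lambda_0=\big(m(2^ln)^{1/b}\big)^{\frac1{a+b'}},\qquad \lambda_1=(2^lmn)^{\frac1{a+d}},\qquad \lambda_2=(lm)^{\frac1a},$$
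$$\lambda_3=(lm)^{\frac1d},\qquad \lambda_4=(lmn)^{\frac1{a+d}},\qquad \lambda_5=(mn)^{\frac1a}.$$
The effective resolution is
$$\lambda_*=\big\{[\lambda_0\wedge\lambda_1\wedge\lambda_2]\vee[\lambda_3\wedge\lambda_4]\big\}\wedge\lambda_5. \tag{1}$$
For $d=1$ and $k=0$, the numbers $\lambda_1^a,\dots,\lambda_5^a$ are the effective sample sizes in Cases 1–5 of [1]. The term $\lambda_0$ is new.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\lambda_*^{-2r}/\mathrm{Poly}(\log N)\preceq R\preceq\lambda_*^{-2r}\,\mathrm{Poly}(\log N).$$
*If $n=1$, or if $\lambda_4\le\lambda_0\wedge\lambda_1\le m^{1/a}$, then $R\asymp\lambda_*^{-2r}$.*

The assumptions are stated in Sections IV and V. They hold for all the examples in Section II-C.

*Proof.* Since $\lambda_4\le\lambda_1$ and $\lambda_2\le\lambda_3$, we have
$$\lambda_*=\min\{\lambda_0\vee\lambda_4,\ \lambda_1,\ \lambda_2\vee\lambda_4,\ \lambda_3,\ \lambda_5\}.$$
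The first claim therefore follows from Theorems 3 and 4. In both special cases,
$$\lambda_*\asymp\lambda_0\wedge\lambda_1\wedge m^{1/a}\asymp(\lambda_0\vee\lambda_4)\wedge\lambda_1\wedge\lambda_5,$$
where for $n=1$ we use $\lambda_4\preceq\lambda_0$. The bounds without logarithms in those theorems then match. ∎

Let $\lambda_{\rm loc}$ denote (1) with $\lambda_0$ deleted. This is the formula of [1] with adjusted exponents.

**Corollary 1.** *If $k\in\{0,d-1\}$, then $R$ equals $\lambda_{\rm loc}^{-2r}$ up to logarithmic factors for all $m,n,l$. If $1\le k\le d-2$, this fails by a polynomial factor. Specifically, for $n=1$ and $2^l=\lambda^d$, the number of terminals needed for risk of order $\lambda^{-2r}$ is*
$$m\asymp\lambda^{a+k(d-k-1)/b},$$
*whereas $\lambda_{\rm loc}$ predicts $m\asymp\lambda^a$.*

*Proof.* If $k\in\{0,d-1\}$, then $b=d$ and $b'=1$, so $\lambda_0$ is a weighted geometric mean of $\lambda_1$ and $m^{1/a}=\lambda_2l^{-1/a}$. Moreover, $\lambda_0\ge\lambda_5$ once $l\ge2d\log N$. Deleting $\lambda_0$ thus changes (1) by at most a logarithmic factor. For the last claim, solve $\lambda_0\wedge\lambda_1\wedge m^{1/a}\asymp\lambda$ for $m$. ∎

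### A. Phase Transitions from Sparse to Dense Samples

Let $1\le k\le d-2$, and ignore logarithmic factors in the boundaries. As $l$ increases, $\lambda_*$ passes through the following phases.

| Samples per terminal | Phases | Decay of $R$ in $l$ |
|---|---|---|
| $n<m^{b/(a+d-b)}$ | $\lambda_1,\lambda_0,\lambda_2,\lambda_5$ | exponential, slower exponential, polynomial |
| $m^{b/(a+d-b)}<n<m^{d/a}$ | $\lambda_4,\lambda_0,\lambda_2,\lambda_5$ | polynomial, exponential, polynomial |
| $n>m^{d/a}$ | those of $\lambda_{\rm loc}$ | polynomial |

In the first row, the new phase begins at $2^ln=m^{b/(a+d-b)}$. In the second, it begins at $2^l=(n/\lambda_4^b)^{b-1}$. In both it ends at $2^ln=m^{bb'/a}$.

For example, take lines in $\mathbb R^3$ and $r=2$. If $n=1$, then
$$R\asymp\begin{cases}(2^lm)^{-4/11},&2^l\le m^{2/9},\\ (2^{l/2}m)^{-2/5},&m^{2/9}\le2^l\le m^{1/2},\\ m^{-1/2},&2^l\ge m^{1/2}.\end{cases}$$
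If instead $n=m^{1/3}$, the first $\frac1{11}\log m$ bits improve the risk by only logarithmic factors. The risk then falls exponentially until $l$ reaches about $\frac16\log m$.

### B. Comparisons with Previous Results

**Remark 1.** For direct observations with $n=1$, the centralized rate is reached once $2^l$ is comparable to the number of coefficients being estimated [3], [4]. Here that number is $\lambda_5^d$, but Theorem 1 gives the threshold $2^l\asymp\lambda_5^{(k+1)(d-k)}$. A terminal needs as many bits as it takes to describe its plane at full resolution.

**Remark 2.** This limits the compression of individual X-ray measurements in $\mathbb R^3$. At resolution $\lambda$ there are about $\lambda^4$ distinguishable lines and $\lambda^3$ unknowns. With Gaussian noise, Lemmas 4 and 5 show that any rule assigning a measurement to one of $Q$ bins retains at most a fraction $O(\sqrt Q/\lambda^2)$ of the trace of the Fisher information for the family in Section V. One bin per unknown retains only $O(\lambda^{-1/2})$.

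### C. Examples

**Example 1 (emission tomography).** The function $f$ is a probability density. A point is drawn from $f$, and one observes only a uniformly oriented $k$-plane $T$ through it. For $k=0$ this is density estimation. We take $L$ large enough that the class contains a neighbourhood of a fixed smooth density, as in Appendix D.

**Examples 2–5 (regression).** Here $T\sim\mu$. Given $T$, the response $Y$ has law $\mathcal N(\eta,1)$, $\mathrm{Bern}(\eta)$, $\mathrm{Poisson}(\eta)$ or $\mathcal N(0,\eta)$, where $\eta=\mathcal Af(T)$.

In each example, $\mathcal F$ consists of all functions in the Sobolev ball for which the model is defined.

**Theorem 2.** *Theorem 1 and Corollary 1 hold in Examples 1–5.*

The assumptions are verified in Appendix D.

## III. Preliminary Results

### A. The $k$-Plane Transform

We use the Fourier kernel $e^{-2\pi i\zeta\cdot x}$. By the Fourier slice theorem, the function $y\mapsto\mathcal Af(y+F^\perp)$ has Fourier transform $\hat f|_F$. Polar coordinates give, for a constant $\gamma>0$,
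$$\int\!\!\int_F g(\zeta)|\zeta|^k\,d\zeta\,dF=\gamma\int_{\mathbb R^d}g. \tag{2}$$

**Lemma 1** (Drury [12], Christ [13]). *For $0\le k<d$,*
$$\|\mathcal Ag\|_{L^{d+1}(dT)}\preceq\|g\|_{L^{(d+1)/(k+1)}(\mathbb R^d)}.$$

The case $k=0$ is trivial.

### B. Two Facts on Short Messages

The next lemma is [1, Lemma 2, item 1] for a binary alphabet. It comes from [2], building on [5]. The case $n=1$ is immediate.

**Lemma 2.** *Suppose each of $M>1000\log^2(Mn)$ terminals holds $n$ i.i.d. Bernoulli variables. A sequential protocol with four bits per terminal estimates their mean with mean squared error $O(1/(Mn))$.*

Also, if $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs and $B$ takes at most $2^l$ values, then Pinsker's inequality and superadditivity of mutual information (in nats) give
$$\sum_j\mathbb E\big(\mathbb E[\epsilon_j\mid B]\big)^2\le2\sum_jI(\epsilon_j;B)\le2l. \tag{3}$$

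## IV. Upper Bounds

**Assumption 1.** There are a known function $h$ and a constant $C$ such that, for all $f\in\mathcal F$:

- the law of $T$ is at most $C\mu$;
- $\mathbb E[e^{|h(Y)|/C}\mid T]\le2$;
- $\mathbb E[h(Y)g(T)]=\int g\,\mathcal Af\,d\mu$ for every bounded $g$.

**Theorem 3.** *Under Assumption 1, $R\preceq(\lambda_0\wedge\lambda_1\wedge m^{1/a})^{-2r}$ and $R\preceq\lambda_*^{-2r}\,\mathrm{Poly}(\log N)$.*

### A. The Tiling Protocol

**Preparation.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For $\lambda\ge1$, define the filtered backprojection kernel
$$\Psi_T(x)=\frac{v_c}{\gamma}\int_F|\zeta|^k\chi(|\zeta|/\lambda)\,e^{2\pi i\zeta\cdot(x-y)}\,d\zeta .$$
By Assumption 1 and (2), the function $f_\lambda=\mathbb E[h(Y)\Psi_T]$ has Fourier transform $\chi(|\cdot|/\lambda)\hat f$. With norms taken in $L^2(\mathbb B)$, Plancherel's theorem gives
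$$\|f_\lambda-f\|^2\preceq\lambda^{-2r},\qquad\|\Psi_T\|^2\preceq\lambda^{k+d}. \tag{4}$$

There are about $\lambda^{bb'}$ distinguishable kernels. The next lemma, proved in Appendix A, divides this number by $P^b$ at the cost of a factor $P$ in variance.

**Lemma 3.** *Let $1\le P\le\lambda^{b'-1}$ and $K=(\lambda^{b'}/P)^b$. There is a discrete random variable $\omega$, each value of which determines*

- *$O(K)$ disjoint sets of planes $C_{\omega,s}$, called cells, with $\mu(C_{\omega,s})\preceq1/K$;*
- *a function $w_\omega$ on planes, with values in $[-1,1]$;*
- *functions $\varphi_{\omega,s}\in L^2(\mathbb B)$ with $\|\varphi_{\omega,s}\|^2\preceq P\lambda^{k+d}$,*

*such that, for every plane $T$ meeting $\mathbb B$,*
$$\Psi_T=\mathbb E_\omega\sum_s\mathbf 1\{T\in C_{\omega,s}\}\,w_\omega(T)\,\varphi_{\omega,s}.$$

Each terminal uses its first $n'=n\wedge\lfloor K\rfloor$ samples. It shares the following randomness with the decoder, drawn independently for each terminal:

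- a copy of $\omega$;
- a set $\mathcal S$ containing each cell independently with probability $1/n'$;
- for each cell $s$, a uniform label in $\{0,1\}^{l-2}$ and a uniform sign $\varepsilon_s$;
- a threshold $U$ with density $(1+u)^{-2}$ on $[0,\infty)$.

**Encoding.** Put $Z_j=h(Y_j)w_\omega(T_j)$ if $T_j$ lies in a cell of $\mathcal S$, and $Z_j=0$ otherwise. Let $W=\sum_{j\le n'}|Z_j|$. If $W\le U$, send a null symbol. Otherwise draw $j$ with probability $|Z_j|/W$, and let $s$ be the cell containing $T_j$. Send the label of $s$ and the sign $\sigma=\varepsilon_s\operatorname{sgn}Z_j$. There are $2^{l-1}+1$ possible messages.

**Decoding.** For a null symbol put $\hat g=0$. Otherwise put
$$\hat g=(1+U)^2\,\sigma\sum_{s'}\varepsilon_{s'}\varphi_{\omega,s'},$$
where the sum is over the cells of $\mathcal S$ that carry the received label. The estimate $\hat f$ is the average of the $m$ functions $\hat g$.

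### B. Error Analysis

The threshold satisfies
$$\mathbb E[(1+U)^2\mathbf 1_{U<W}\mid W]=W,\qquad \mathbb E[(1+U)^4\mathbf 1_{U<W}\mid W]\le(1+W)^3.$$
Averaging over the signs removes every term with $s'\ne s$. Hence $\mathbb E\hat g=\mathbb E\sum_jZ_j\varphi_{\omega,s_j}$, where $s_j$ is the cell of $T_j$. There are $n'$ samples and each cell is selected with probability $1/n'$, so Lemma 3 gives $\mathbb E\hat g=f_\lambda$.

Averaging the squared norm over the signs, the labels and $U$ gives
$$\mathbb E\|\hat g\|^2\preceq P\lambda^{k+d}\,\mathbb E\big[(1+W)^3(1+2^{-l}|\mathcal S|)\big].$$
Let $\Gamma=n'|\mathcal S|/K$. Given $\omega$, the variable $|\mathcal S|$ is binomial with mean $O(K/n')$, and $K/n'\ge1$. Thus $\mathbb E\Gamma^4\preceq1$.

Given $(\omega,\mathcal S)$, the $Z_j$ are independent and $\sum_j\mathbb E|Z_j|^p\preceq\Gamma$ for $p=1,2,3$. The conditional mean of $(1+W)^3$ is therefore $O((1+\Gamma)^3)$. Since $K/n'\le2+K/n$, we obtain
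$$\mathbb E\|\hat f-f\|^2\preceq\lambda^{-2r}+\frac{P\lambda^{k+d}}m\Big(1+\frac K{2^ln}\Big). \tag{5}$$

**The exponential phases.** Let $P$ be the point of $[1,\lambda^{b'-1}]$ nearest to $\lambda^{b'}(2^ln)^{-1/b}$. Then either $K\le2^ln$, or $P=\lambda^{b'-1}$ and $PK=\lambda^d$. So (5) is at most a constant times
$$\lambda^{-2r}\Big(1+\frac{\lambda^a}m+\frac{\lambda^{a+b'}}{m(2^ln)^{1/b}}+\frac{\lambda^{a+d}}{2^lmn}\Big).$$
Taking $\lambda=\lambda_0\wedge\lambda_1\wedge m^{1/a}$ proves the first claim of Theorem 3.

**Sparse samples with longer messages.** Let $l_0=\lceil bb'\log N\rceil+4$. If $l<l_0$, then $m^{1/a}$ is within a logarithmic factor of $\lambda_2$.

If $l\ge l_0$, split each terminal into $l'=n\wedge\lfloor l/l_0\rfloor$ virtual terminals, each with one sample and $l_0$ bits. Apply (5) with $P=1$ and $\lambda=(ml')^{1/a}\le N$. Then $K\le2^{l_0}$ and the risk is $O(\lambda^{-2r})$.

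In both cases we attain the resolution $\lambda_0\wedge\lambda_1\wedge\lambda_2\wedge\lambda_5$ up to logarithmic factors.

**Dense samples.** It remains to attain $\lambda_3\wedge\lambda_4\wedge\lambda_5$. Take $\lambda=\epsilon(\lambda_3\wedge\lambda_4\wedge\lambda_5)/\log^3N$ for a small constant $\epsilon$. If $\lambda<1$, the zero estimate suffices.

Otherwise let $\Pi$ be the projection onto real trigonometric polynomials of degree at most $\lambda$ on $[-2,2]^d$. Identify its range with $\mathbb R^D$, where $D\asymp\lambda^d$. Each sample gives a vector $Z=h(Y)\Pi(\mathbf 1_{\mathbb B}\Psi_T)$. By (4) and $\|\Pi f-f\|\preceq\lambda^{-r}$,
$$\|\mathbb EZ-f\|\preceq\lambda^{-r},\qquad |Z|\preceq|h(Y)|\lambda^{k/2}\sqrt D.$$

Apply one common Haar rotation to all these vectors, and clip each coordinate to $[-H,H]$ with $H=C'\lambda^{k/2}\log^2N$. A coordinate of a uniform unit vector is sub-Gaussian at scale $D^{-1/2}$, and $h(Y)$ is sub-exponential. For large $C'$, clipping therefore changes $Z$ by $O(N^{-2r})$ in mean square.

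First suppose $m\ge2000\log^2N$. Round each clipped coordinate at random to $\pm H$, preserving its mean. Assign $\lfloor l/4\rfloor\wedge D$ coordinates to each terminal in cyclic order. Each coordinate is served by $M\asymp m\wedge(ml/D)$ terminals, and $M>1000\log^2N$ if $\epsilon$ is small. Applying Lemma 2 to each coordinate, conditionally on the rotation, gives risk
$$O\Big(\lambda^{-2r}+\frac{DH^2}{Mn}\Big)\preceq\lambda^{-2r}+\Big(\frac{\lambda^{k+d}}{mn}+\frac{\lambda^{k+2d}}{lmn}\Big)\log^4N\preceq\lambda^{-2r}\log^4N.$$

If $m<2000\log^2N$, then $D\log N$ is at most a small multiple of $l$. One terminal sends the average of its clipped vectors, to precision $H/N$ in each coordinate. The risk is $O(\lambda^{-2r}+DH^2/n)\preceq\lambda^{-2r}\log^6N$. This proves Theorem 3. ∎

## V. Lower Bounds

Fix $\psi=\Delta^d\psi_0$ with $\|\psi\|_2=1$, where $\psi_0$ is smooth and supported in a small cube about the origin. For $\lambda\ge1$, choose $D\asymp\lambda^d$ points $x_s$ of a grid with spacing of order $1/\lambda$, so that the functions $\psi_0(\lambda(\cdot-x_s))$ have disjoint supports inside $\frac12\mathbb B$. Put
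$$\psi_s(x)=\lambda^{d/2}\psi(\lambda(x-x_s)),\qquad g_u=\sum_{s=1}^Du_s\psi_s .$$
The $\psi_s$ are orthonormal and have integral zero. We have $\|g_u\|_{H^r}\preceq\lambda^r|u|$, by disjointness for integer orders and by interpolation for the others.

**Assumption 2.** There are a function $f_0$ and constants $\epsilon,C>0$ such that the following hold for all $\lambda\ge1$ and $\theta\in[-\delta,\delta]^D$, where $\delta=\epsilon\lambda^{-r-d/2}$:

- $f_\theta=f_0+g_\theta$ lies in $\mathcal F$, and $\theta\mapsto p_{f_\theta}$ is continuously differentiable in $L^1$;
- the score is $\kappa_\theta(X)\Phi(T)$, where $\kappa_\theta$ is a scalar and $\Phi(T)=(\mathcal A\psi_s(T))_{s\le D}$;
- under $p_{f_\theta}$, the law of $T$ is at most $C\mu$, and $\mathbb E[e^{|\kappa_\theta|/C}\mid T]\le2$.

**Theorem 4.** *Under Assumption 2, $R\succeq\lambda^{-2r}$ for each of*
$$\lambda=\lambda_0\vee\lambda_4,\quad\lambda_1,\quad(\lambda_2\vee\lambda_4)\log^{3/a}N,\quad\lambda_3,\quad\lambda_5 .$$

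### A. Reduction to Fisher Information

Let $S$ be the score of the $n$ samples at one terminal. Let $J$ be the supremum of $\mathbb E|\mathbb E[S\mid B]|^2$ over $\theta$ and over all randomized $l$-bit messages $B$.

Fix the common randomness. The score of the transcript is $\sum_i\mathbb E[S_i\mid B_1,\dots,B_i]$, a sum of martingale differences. Its Fisher information therefore has trace at most $mJ$, as in [3].

Put $\hat\theta_s=\langle\hat f-f_0,\psi_s\rangle$, so that $\|\hat f-f_\theta\|_2\ge|\hat\theta-\theta|$. The van Trees inequality [18], with prior density $\prod_s\delta^{-1}\cos^2(\pi\theta_s/2\delta)$, gives
$$R\ge\frac{D^2}{mJ+\pi^2D/\delta^2}.$$
Consequently,
$$m\lambda^kJ\preceq\lambda^{a+d}\quad\Longrightarrow\quad R\succeq\lambda^{-2r}. \tag{6}$$

We bound $J$ through the quantities
$$\Lambda_q=\sup_{|u|=1}\|\mathcal Ag_u\|_{L^q(\mu)}^2 .$$
The next two lemmas are proved in Appendices B and C.

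**Lemma 4.** *Under Assumption 2:*

1. *$J\preceq nl\Lambda_2+(2^ln)^{2/q}\Lambda_q$ for each fixed $q\in[2,\infty)$;*
2. *$J\preceq l(n\Lambda_2+\Lambda_\infty)\log^3(2nD)$;*
3. *$J\preceq nD\Lambda_2$.*

**Lemma 5.** *We have $\lambda^k\Lambda_2\preceq1$, $\ \lambda^k\Lambda_{2b}\preceq\lambda^{b-1}$ and $\lambda^k\Lambda_\infty\preceq\lambda^d$.*

### B. Proof of Theorem 4

Part 1 of Lemma 4, with $q=2b$, gives
$$\lambda^kJ\preceq nl+(2^ln)^{1/b}\lambda^{b-1}.$$
So (6) applies at $\lambda=\lambda_0\vee\lambda_4$. With $q=2$ we get $\lambda^kJ\preceq2^ln$, which handles $\lambda_1$. Part 3 gives $\lambda^kJ\preceq n\lambda^d$, which handles $\lambda_5$.

For $\lambda=(\lambda_2\vee\lambda_4)\log^{3/a}N$, we may assume $\lambda_2\vee\lambda_4\le\lambda_5$. Then $\log(2nD)\preceq\log N$. Part 2 gives $\lambda^kJ\preceq l(n+\lambda^d)\log^3N$, and (6) applies again.

Finally, choose $\lambda\asymp\lambda_3$ with $D\ge4ml$, and let $\theta$ be uniform on $\{\pm\delta\}^D$. Applying (3) to the $ml$-bit transcript shows that the Bayes risk is at least $\delta^2(D-2ml)\succeq\lambda^{-2r}$. ∎

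**Remark 3.** Theorem 4 also holds for blackboard protocols, in which terminals speak repeatedly and each writes at most $l$ bits in total. Given any prefix of the transcript, the terminals' data remain independent. The martingale $\mathbb E[S_i\mid\text{prefix}]$ thus moves only when terminal $i$ speaks, so these martingales are orthogonal. Once the data and coins of the other terminals are fixed, the transcript takes at most $2^l$ values. By Jensen's inequality, each martingale has second moment at most $J$.

## Appendix A. Proof of Lemma 3

**Charts.** Every $k$-plane is a graph, with slopes of absolute value at most 1, over some coordinate $k$-plane. To see this, choose a largest minor of a basis matrix. Partition the planes meeting $\mathbb B$ into finitely many charts accordingly.

In one chart, write points as $(x,z)\in\mathbb R^k\times\mathbb R^c$ and put $\tilde x=(1,x)$. A plane has the form $z=t\tilde x$, where $t=[y_0\ \ G]$ is a bounded $c\times(k+1)$ matrix. The measure $\mu$ has a bounded density in $t$.

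The normal space $F$ consists of the vectors $\zeta=(-G^{\mathsf T}\eta,\eta)$ with $\eta\in\mathbb R^c$. Thus
$$\Psi_t(x,z)=\int_{|\eta|\le2\lambda}A_t(\eta)\,e^{2\pi i\eta\cdot z}\,e^{-2\pi i\langle t,\,\eta\tilde x^{\mathsf T}\rangle}\,d\eta, \tag{7}$$
where $A_t(\eta)=(v_c/\gamma)\det(I+GG^{\mathsf T})^{1/2}|\zeta|^k\chi(|\zeta|/\lambda)$. Since $|\zeta|=|\eta|\,(1+|G^{\mathsf T}\eta|^2/|\eta|^2)^{1/2}$, the amplitude $A_t$ and each of its $t$-derivatives are $O(\lambda^k)$ for bounded $t$.

**Pieces.** One of the vectors $\eta,\tilde x$ lies in $\mathbb R^{b'}$ and the other in $\mathbb R^b$. If $b=b'$, choose either as the first. Pick $\vartheta\in[1/\lambda,1]$ with $\vartheta^{1-b'}=P$. Partition the directions in $\mathbb R^{b'}$ into $O(P)$ sets of diameter at most $\vartheta$.

This partitions $\Omega=\{|x|\le1\}\times\{|\eta|\le2\lambda\}$ into $O(P)$ pieces $\Omega_\alpha$. Define $\Psi_t^\alpha$ by inserting $\mathbf 1_{\Omega_\alpha}(x,\eta)$ into (7). Then $\Psi_t=\sum_\alpha\Psi_t^\alpha$ on $\mathbb B$.

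**Cells.** Fix $\alpha$, and choose an orthonormal basis of $\mathbb R^{b'}$ whose first vector belongs to the corresponding set of directions. On $\Omega_\alpha$, the matrix $\eta\tilde x^{\mathsf T}$ then has $b$ entries of size $O(\lambda)$ and $b(b'-1)$ entries of size $O(\lambda\vartheta)$.

Tile $t$-space by boxes whose sides in these entries are $1/\lambda$ and $1/(\lambda\vartheta)$, respectively. All sides are at most 1, and each box has volume
$$\lambda^{-bb'}\vartheta^{-b(b'-1)}=1/K.$$
The cells are the nonempty intersections of these boxes with the chart. There are $O(K)$ of them, each of $\mu$-measure $O(1/K)$.

**Expansion on a cell.** Rescale the box $s$ to $v\in[0,1]^{bb'}$. By the choice of sides, the integrand of $\Psi_t^\alpha$ and each of its $v$-derivatives are $O(\lambda^k)$ for $v\in[-1,2]^{bb'}$. Plancherel's theorem in $z$ bounds the corresponding $L^2(\mathbb B)$ norms by $O(\lambda^k|\Omega_\alpha|^{1/2})$.

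Multiply by a fixed smooth cutoff in $v$, equal to 1 on $[0,1]^{bb'}$ and supported inside $(-1,2)^{bb'}$. Expanding in a Fourier series of period 3 gives, for $t$ in the box,
$$\operatorname{Re}\Psi_t^\alpha=\sum_\nu e_\nu(v)\,\phi_{\alpha,\nu,s},\qquad\|\phi_{\alpha,\nu,s}\|\le c_\nu\lambda^k|\Omega_\alpha|^{1/2}.$$
Here the $e_\nu$ are sines and cosines, and $(c_\nu)$ is a fixed summable sequence.

**Sampling.** Draw $\omega=(\text{chart},\alpha,\nu)$ with probability proportional to $c_\nu\lambda^k|\Omega_\alpha|^{1/2}$. By the Cauchy–Schwarz inequality, these weights sum to
$$O\big(\lambda^k\sqrt{P|\Omega|}\big)=O\big(\sqrt{P\lambda^{k+d}}\big).$$
Set $w_\omega=e_\nu(v)$ on each cell and zero elsewhere, and set $\varphi_{\omega,s}=\phi_{\alpha,\nu,s}/\mathbb P(\omega)$. Since $\Psi_t$ is real, all claims follow. ∎

## Appendix B. Proof of Lemma 4

Fix $\theta$ and write $\kappa=\kappa_\theta$. The score of each sample has mean zero. Part 3 follows from $\mathbb E|S|^2\preceq nD\Lambda_2$.

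**Part 1.** Fix a unit vector $u$. Put $g=\langle u,\Phi(T)\rangle$ and $\tau=n^{1/q}\Lambda_q^{1/2}$. Write $\langle u,S\rangle=S'+S''$, where $S'$ and $S''$ are the centred sums of $n$ copies of $\kappa g\mathbf 1_{|g|\le\tau}$ and $\kappa g\mathbf 1_{|g|>\tau}$, respectively.

For integers $p\ge2$, we have $\mathbb E|\kappa g\mathbf 1_{|g|\le\tau}|^p\preceq p!\,C^p\Lambda_2\tau^{p-2}$. Bernstein's inequality in moment form [19, Ch. 2] therefore gives, uniformly in $p\ge2$,
$$\|S'\|_p^2\preceq pn\Lambda_2+p^2\tau^2.$$
Rosenthal's inequality [19, Ch. 15] gives
$$\|S''\|_q^2\preceq n\,\mathbb E[g^2\mathbf 1_{|g|>\tau}]+(n\,\mathbb E|g|^q)^{2/q}\preceq n\Lambda_q^{q/2}\tau^{2-q}+\tau^2=2\tau^2.$$

Let $\beta$ be a message with probability $\pi_\beta>0$. Hölder's inequality gives $|\mathbb E[V\mid B=\beta]|\le\pi_\beta^{-1/p}\|V\|_p$ for any variable $V$. Use it for $S'$ with $p=2+\ln(1/\pi_\beta)$, and for $S''$ with exponent $q$. Since $p^2\preceq\pi_\beta^{-2/q}$, taking the supremum over $u$ gives
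$$|\mathbb E[S\mid B=\beta]|^2\preceq\big(2+\ln(1/\pi_\beta)\big)n\Lambda_2+\pi_\beta^{-2/q}\tau^2 .$$
Average over $\beta$. The entropy of $B$ is at most $l$, and $\sum_\beta\pi_\beta^{1-2/q}\le2^{2l/q}$ by concavity. This proves part 1.

**Part 2.** Draw $2n$ independent samples $X_j^\pm$ and independent uniform signs $\epsilon_j$. Give the terminal the samples $X_j^{\epsilon_j}$. Let $Q$ be the matrix whose $j$th column is the score of $X_j^+$ minus the score of $X_j^-$.

The unused samples are independent of $B$ and have centred scores. Hence $\mathbb E[S\mid B]=\mathbb E[Q\epsilon\mid B]$. Condition further on all $2n$ samples. Jensen's inequality and (3) give
$$\mathbb E|\mathbb E[S\mid B]|^2\le2l\,\mathbb E\|Q\|_{\rm op}^2 .$$

With the maximum and the sum taken over the $2n$ samples,
$$\|Q\|_{\rm op}^2\le2\,(\max\kappa^2)\,\Big\|\sum\Phi\Phi^{\mathsf T}\Big\|_{\rm op}.$$
Given the planes, the maximum has mean $O(\log^2(2n))$.

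The matrix Chernoff bound [20, Theorem 5.1.1] states that independent positive semidefinite $D\times D$ matrices $M_j$ of norm at most $\Lambda$ satisfy $\mathbb E\|\sum M_j\|\le2\|\sum\mathbb EM_j\|+\Lambda\ln D$. Here $|\Phi|^2\le\Lambda_\infty$ and $\|\mathbb E\Phi\Phi^{\mathsf T}\|\preceq\Lambda_2$, which proves part 2. ∎

## Appendix C. Proof of Lemma 5

Let $|u|=1$ and $g=g_u$. For $\rho\in2^{\mathbb Z}\lambda$, let $g^\rho$ be the part of $g$ with frequencies in $\rho/2<|\zeta|\le\rho$. Disjointness of supports and $\psi=\Delta^d\psi_0$ give $\||\zeta|^{\pm2d}\hat g\|_2\preceq\lambda^{\pm2d}$. Hence
$$\|g^\rho\|_2\preceq\min\{\rho/\lambda,\lambda/\rho\}^{2d}. \tag{8}$$

**The exponents $2$ and $\infty$.** By (2) and (8),
$$\|\mathcal Ag\|_{L^2(dT)}^2=\gamma\int|\hat g|^2|\zeta|^{-k}\,d\zeta\preceq\lambda^{-k}.$$
A plane meets $O(\lambda^k)$ of the supports, and $|\mathcal A\psi_s|\preceq\lambda^{d/2-k}$. The Cauchy–Schwarz inequality then gives $|\mathcal Ag|^2\preceq\lambda^{d-k}$.

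**The exponent $2b$ when $b=k+1$.** Interpolating Lemma 1 with the trivial bound $L^\infty(\mathbb B)\to L^\infty$ shows that
$$\mathcal A:L^p(\mathbb B)\to L^{(k+1)p}(\mu)\ \text{ is bounded for }\ p\ge\frac{d+1}{k+1}. \tag{9}$$
In this case $d+1\le2(k+1)$, so $p=2$ is allowed. Thus $\Lambda_{2b}\preceq1=\lambda^{b-1-k}$.

**The exponent $2b$ when $b=c>k+1$.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and put $\mathcal MH(F)=\int_{\mathbb S\cap F}H$. We claim that
$$\mathcal M:L^p(\mathbb S)\to L^{cp}(dF)\ \text{ is bounded for }\ p\ge d/c. \tag{10}$$
For $c=d$ this is Hölder's inequality. Otherwise, cover $\mathbb S$ by finitely many small closed caps. Central projection maps a cap to a ball in $\mathbb R^{d-1}$, and maps its sections by subspaces $F$ to sections by affine $(c-1)$-planes. The subspaces meeting the cap form a compact set, so all Jacobians involved are bounded above and below. Hence (10) follows from (9) with $(d,k)$ replaced by $(d-1,c-1)$.

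Put $q=2c$ and $q'=2c/(2c-1)$. The slice theorem and the Hausdorff–Young inequality on each $F$ give
$$\|\mathcal Ag\|_{L^q(dT)}\le\sum_\rho\Big\|\,\|\widehat{g^\rho}\|_{L^{q'}(F)}\Big\|_{L^q(dF)}. \tag{11}$$

For $e\in\mathbb S$, define $H_\rho(e)^2=\rho^{-1}\int_{\rho/2}^\rho|\hat g(se)|^2\,ds$. Polar coordinates and Hölder's inequality give
$$\|H_\rho\|_{L^2(\mathbb S)}\preceq\rho^{-d/2}\|g^\rho\|_2,\qquad\|\widehat{g^\rho}\|_{L^{q'}(F)}^{q'}\le\rho^c\,\mathcal M[H_\rho^{q'}](F).$$

Apply (10) with $p=2/q'=(2c-1)/c$. This is allowed because $2c-1\ge d$, and it has $cp=q/q'$. The $\rho$th term of (11) is therefore at most a constant times
$$\rho^{c/q'}\|H_\rho\|_2\preceq\rho^{(c-1-k)/2}\|g^\rho\|_2 .$$
Summing with (8) gives $\Lambda_{2b}\preceq\lambda^{c-1-k}=\lambda^{b-1-k}$. ∎

## Appendix D. Proof of Theorem 2

Since $r>d/2$, the functions $f$ and $\mathcal Af$ are uniformly bounded over $\mathcal F$.

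**Assumption 1.** In emission tomography, $T$ has density $v_c\mathcal Af$ with respect to $\mu$, and we take $h=1/v_c$. In the Gaussian, binary and Poisson models take $h(y)=y$. In the heteroskedastic model take $h(y)=y^2$. In each case $h(Y)$ satisfies the required identity and is uniformly sub-exponential given $T$.

**Assumption 2.** Choose a smooth $f_0\ge0$, supported in $\mathbb B$ and positive on $\frac34\mathbb B$. For emission tomography, normalize it to a density and assume $L>\|f_0\|_{H^r}$. For regression, scale it so that $\|f_0\|_{H^r}<L$ and $\mathcal Af_0\le1/2$.

For small $\epsilon$, every $f_\theta$ lies in $\mathcal F$. On planes meeting $\frac12\mathbb B$, the value $\eta=\mathcal Af_\theta(T)$ stays in a fixed compact subinterval of $(0,1)$. On all other planes, $\Phi(T)=0$ and we set $\kappa_\theta=0$.

The laws are thus smooth in $\theta$. In the order of the examples, the factor $\kappa_\theta$ on planes meeting $\frac12\mathbb B$ is
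$$\frac1\eta,\qquad Y-\eta,\qquad\frac{Y-\eta}{\eta(1-\eta)},\qquad\frac{Y-\eta}\eta,\qquad\frac{Y^2-\eta}{2\eta^2}.$$
Each is uniformly sub-exponential given $T$. ∎
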